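# What Do Finitely Many Shots Cost? The Worst-Case Nearest-Centroid Error to Second Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose a centered, whitened representation of rank $r$ captures posterior energy $B$ of a balanced binary task. Luthra et al. (2026b) bound its $m$-shot nearest-centroid error by $1-B$ plus an estimation term of about $r/m$. Under the same assumptions, we first reduce this term to at most $(r+5)/(2m)$. We then prove a bound that adapts to the tails of the feature norm. It is quadratic in $r/m$ under a fourth-moment condition, and it contains a *negative* finite-shot correction. For $0<B<1$ and $r=o(m)$, if some moment of the normalized feature norm above the fourth is bounded, the worst-case error is
$$
1-B+(1+o(1))\Big(\frac r{2m}\Big)^2-(1+o(1))\sqrt{\frac{2B(1-B)^3\log m}{m}}.
$$
For lower moments we determine the positive term up to constants and the negative term exactly. Hence there is a critical rank below which the error is less than $1-B$, with no estimation term. The lower bounds hold for population optima of the whitened two-view self-supervised objective.

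## 1 Introduction

Representations obtained by self-supervised learning (SSL) are often evaluated by fitting a nearest-class-centroid (NCC) classifier to a few labeled examples. Luthra et al. (2026b) relate this evaluation to the *captured posterior energy* $B=B(F)$, the squared norm of the projection of the task posterior onto the span of the features. Their main few-shot theorem states that every centered and whitened $F:\mathcal X\to\mathbb R^r$ satisfies
$$
\mathrm{err}^{\mathrm{NCC}}_m(F)\le 1-B+\frac{r-B}{m}+\frac{1-B}{1-B+2mB}.\tag{1}
$$

The term $1-B$ is Cantelli's bound for known centroids, where it is sharp. The other two terms charge for the variance of the estimated centroids. However, Cantelli's inequality is tight only for a two-valued margin, and a margin that averages many independent support points is rarely two-valued. This suggests that (1) may have the wrong form.

> **How does estimating the centroids from $m$ examples change the worst-case error at a given level of recoverability?**

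We prove three results. **(i)** An explicit bound improves (1) for all $r$, $m$ and $B$, and halves its estimation term at large rank (Thm. 3.1). **(ii)** Our main bound replaces $r/m$ by a squared bias and a tail functional of $\|F\|$, and subtracts a term of order $\sqrt{\log m/m}$ (Thm. 3.2). It needs no additional assumption, and it extends to features that are not whitened. **(iii)** Matching lower bounds determine the worst case under each moment condition (Thm. 4.1) and locate the rank at which finite shots begin to hurt (Cor. 4.2).

### 1.1 Related Work

**Directional geometry and few-shot bounds.** Galanti et al. (2022) control NCC error by class-distance-normalized variance (CDNV), and Luthra et al. (2025) introduce its directional version. Luthra et al. (2026a) obtain the optimal coefficient of directional CDNV, using Cantelli's two-point law to prove optimality for known centroids. Their bound assumes fourth moments, but its finite-shot terms are still of order $(V+V^2)/m$, where $V$ is the CDNV. The closest result to ours is (1), and the proof of Thm. 3.1 starts from its conditional Cantelli step. Our lower bounds perturb the same two-point law.

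**Centroid rules in high dimension.** Unequal class covariance traces are known to bias distance-based rules (Chan and Hall, 2009; see also Hall and Pham, 2010). This bias also appears in Luthra et al. (2026a). We show that, for light-tailed features, its square is the exact positive term in the worst-case error.

**Probabilistic tools.** The use of higher moments to exclude extremely skewed laws is in the spirit of the fourth moment method (Berger, 1997). Our negative term comes from coupling the support set to a slightly perturbed copy, an idea that Chatterjee (2019) developed for lower bounds on fluctuations. We combine it with a classical change of measure.

## 2 Problem Setup

### 2.1 Latent Instances and Recoverability

We use the model of Luthra et al. (2026b). A latent instance $C$ has a balanced label $Y=y(C)\in\{\pm1\}$ and generates a sample $X^{(0)}$. Two views $X^{(1)},X^{(2)}$ are i.i.d. given $X^{(0)}$, and $X$ denotes one view. A representation is *centered and whitened* if $\mathbb EF(X)=0$ and $\mathbb EF(X)F(X)^\top=I_r$. Its captured posterior energy is then
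$$
B=\|w\|^2\in[0,1],\qquad w:=\mathbb E[YF(X)].
$$
The class means are $\pm w$, and the class covariances satisfy $\Sigma_++\Sigma_-=2(I_r-ww^\top)$. We write $w=\sqrt B\,u$ with $\|u\|=1$.

### 2.2 Downstream Few-Shot Learning

The support set consists of $m$ independent views from each class, with feature means $\hat\mu_\pm$. NCC predicts the label of the nearer mean, with ties broken arbitrarily. Its error probability, over the support set and an independent test point, is $\mathrm{err}^{\mathrm{NCC}}_m(F)$.

## 3 Few-Shot Transfer Guarantees

### 3.1 An Explicit Bound

**Theorem 3.1 (Explicit NCC bound).** *Let $F:\mathcal X\to\mathbb R^r$ be centered and whitened and $Y$ balanced. For all $m\ge1$,*
$$
\mathrm{err}^{\mathrm{NCC}}_m(F)\le 1-B+\frac{r-B+B\min\{r-B,6\}}{2m}\le 1-B+\frac{r+5}{2m}.
$$

The first estimation term never exceeds $(r-B)/m$, so the last term of (1) is unnecessary. The coefficient $1/2$ of $r/m$ cannot be lowered below $1/4$ (Remark A.1). The example showing this has rare features of very large norm, which motivates the next result.

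### 3.2 A Tail-Adaptive Bound with a Negative Correction

For real $p\ge1$, define
$$
b_m:=\frac{\operatorname{Tr}\Sigma_+-\operatorname{Tr}\Sigma_-}{4m},\qquad
H_{p,m}:=\mathbb E\min\Big\{\frac{\|F(X)\|^2}{m},\Big(\frac{\|F(X)\|^2}{m}\Big)^p\Big\},
$$
$$
\gamma_m(B):=\sqrt{\frac{2B(1-B)^3\log m}{m}}.
$$
Always $|b_m|\le r/(2m)$ and $H_{p,m}\le r/m$.

**Theorem 3.2 (Main bound).** *For each $p\ge1$ there are a constant $C_p$ and a sequence $\varepsilon_m\to0$, both depending only on $p$, with the following property. For all $r,m\ge1$, every centered and whitened $F:\mathcal X\to\mathbb R^r$ and every balanced $Y$,*
$$
\mathrm{err}^{\mathrm{NCC}}_m(F)\le 1-B+b_m^2+C_pH_{p,m}-\Big(\gamma_m(B)-\varepsilon_m\sqrt{\tfrac{\log m}{m}}\Big)_+ .
$$

Only points with $\|F\|^2>m$ are charged at the linear rate. This has several consequences.

- For every fixed $F$ and $p>1$, the positive estimation terms are $o(1/m)$, by dominated convergence.
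- If $\mathbb E\|F\|^4=O(r^2)$, they are $O(r^2/m^2)$.
- If the class traces agree and $\|F\|^2=O(r)$, they are $O((r/m)^p)$ for every $p$.

The negative term has a simple source. A law that attains Cantelli's bound puts mass $1-B$ on the decision boundary. An estimated boundary fluctuates, so it classifies some of that mass correctly. To remain misclassified, the mass must move a distance of order $\sqrt{\log m/m}$ to the wrong side, and the variance constraint then forces it to shrink.

**Remark 3.3 (Without whitening).** NCC is invariant under translation and scalar rescaling. Any square-integrable representation with distinct class means can therefore be normalized so that, for some $\Lambda\ge1$,
$$
\mathbb EF=0,\qquad \mathbb E\langle u,F\rangle^2=1,\qquad \mathbb EFF^\top\preceq\Lambda I.\tag{2}
$$
We prove Thm. 3.2 under (2), with $B=\|w\|^2$, $r=\mathbb E\|F\|^2$, and $C_p,\varepsilon_m$ also depending on $\Lambda$. The leading term is then $1-B=2\tilde V/(1+2\tilde V)$, where $\tilde V=u^\top(\Sigma_++\Sigma_-)u/\|2w\|^2$ is the directional CDNV. This covers the covariance-regularized optima of Luthra et al. (2026b), whose bound in that setting is $8\tilde V+O(m^{-1/2})$.

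## 4 The Worst Case Under Same-Instance SSL

### 4.1 Matching Lower Bounds

The whitened two-view objective (Ermolov et al., 2021) maximizes $\mathbb E\langle F(X^{(1)}),F(X^{(2)})\rangle$ over centered and whitened $F$. One might hope that its optima avoid the worst case of Thm. 3.2. They do not.

Fix $B\in(0,1)$, $p\ge1$ and $\kappa\ge3/B$. Let $\mathcal E_p(m,r)$ be the supremum of $\mathrm{err}^{\mathrm{NCC}}_m(F)$ over all models, balanced tasks and centered, whitened rank-$r$ representations with
$$
B(F)=B,\qquad \mathbb E\|F(X)\|^{2p}\le(\kappa r)^p.
$$
For $p=1$ the moment condition is automatic, so $\mathcal E_1$ is the worst case under exactly the hypotheses of (1).

**Theorem 4.1 (Worst-case error to second order).** *As $m\to\infty$ with $1\le r=o(m)$,*
$$
\mathcal E_p(m,r)=1-B-(1+o(1))\gamma_m(B)+
\begin{cases}
\Theta\big((r/m)^p\big),&1\le p\le2,\\[2pt]
(1+o(1))\big(r/(2m)\big)^2,&p>2.
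\end{cases}
$$
*The positive constants in $\Theta$ depend only on $p$ and $\kappa$. The same expansion holds if $F$ is required to be the optimum of the whitened two-view objective, unique up to an orthogonal map. The expansion for $p>2$ also holds over the class $\|F\|^2\le\kappa r$.*

For $p>2$ both constants are exact. In particular, stronger tail assumptions, even boundedness, cannot improve the quadratic rate.

### 4.2 The Critical Rank

Comparing the two corrections in Thm. 4.1 gives a threshold.

**Corollary 4.2.** *Let $r=o(m)$, $p>2$ and $r^\star_m:=2m\sqrt{\gamma_m(B)}$. For fixed $\epsilon>0$ and large $m$,*
$$
\mathcal E_p(m,r)<1-B\ \text{ if } r\le(1-\epsilon)r_m^\star,\qquad
\mathcal E_p(m,r)>1-B\ \text{ if } r\ge(1+\epsilon)r_m^\star.
$$
*For $1\le p\le2$, the same conclusions hold for $r$ below a small constant multiple, and above a large constant multiple, of $m\gamma_m(B)^{1/p}$.*

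The critical rank has order $\sqrt{m\log m}$ without tail assumptions and $m^{3/4}(\log m)^{1/4}$ under a fourth-moment condition. Below it, $1-B$ alone bounds the few-shot error.

## 5 Discussion and Limitations

Finite shots affect the worst-case NCC error in three ways. Features of large norm and unequal class traces raise it, while fluctuations of the boundary lower it.

The constants in Thm. 3.2 are not explicit, so Thm. 3.1 is the bound to use for numerical certificates. We do not determine the constant of the positive term for $p\le2$, or the worst case when $r$ is proportional to $m$. Our lower bounds concern NCC and say nothing about other learning rules. Like (1), all results are for balanced binary tasks.

## A Proofs

### A.1 Notation and Standard Inequalities

Put $n=2m$ and $\delta=\sqrt{(\log m)/n}$, so that $\gamma:=\gamma_m(B)=2\sqrt{B(1-B)^3}\,\delta$. We write $(t)_+=\max(t,0)$, $(t)_-=\max(-t,0)$ and $\mathbb E[\,\cdot\,;A]=\mathbb E[\,\cdot\,\mathbf 1_A]$.

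For the test point let $Z=F(X)$ and $W=YZ$. For the support points let $W_{s,i}=sF(X_{s,i})$, which has mean $w$. The vectors
$$
x_s:=\frac1n\sum_{i=1}^m(W_{s,i}-w),\qquad s\in\{\pm1\},
$$
are independent and centered, with covariances $\Sigma_s/(4m)$. Set $d=x_++x_-$. Then
$$
\hat w:=\tfrac12(\hat\mu_+-\hat\mu_-)=w+d,\qquad c:=\tfrac12(\hat\mu_++\hat\mu_-)=x_+-x_-.
$$
NCC is correct if the margin $M:=Y\langle\hat w,Z-c\rangle$ is positive, and wrong if it is negative. Expanding gives
$$
M=\langle w,W\rangle+\sum_s\langle x_s,W-sYw\rangle-Y\big(\|x_+\|^2-\|x_-\|^2\big).\tag{3}
$$

For independent centered Euclidean vectors $U_i$ and $p\ge1$, Rosenthal's inequality holds with a dimension-free constant (Pinelis, 1994):
$$
\mathbb E\Big\|\sum U_i\Big\|^{2p}\le C(p)\Big[\Big(\sum\mathbb E\|U_i\|^2\Big)^p+\sum\mathbb E\|U_i\|^{2p}\Big].\tag{4}
$$
For bounded $U_i$, the terms $\|U_i\|^2$ and $\langle U_i,U_j\rangle$, $i<j$, are uncorrelated, so
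$$
\operatorname{Var}\Big(\Big\|\sum U_i\Big\|^2\Big)\le\sum\mathbb E\|U_i\|^4+2\operatorname{Tr}\Big[\operatorname{Cov}\Big(\sum U_i\Big)^2\Big].\tag{5}
$$
For independent integrable real $\zeta_j$, symmetrization and Khintchine's inequality give the Marcinkiewicz–Zygmund bounds
$$
\mathbb E\Big|\sum(\zeta_j-\mathbb E\zeta_j)\Big|\le2\,\mathbb E\Big(\sum\zeta_j^2\Big)^{1/2},\qquad
\mathbb E\Big(\sum\zeta_j^2\Big)^{1/2}\le 2\sqrt2\,\mathbb E\Big|\sum\zeta_j\Big|,\tag{6}
$$
where the second requires $\mathbb E\zeta_j=0$.

### A.2 Proof of Theorem 3.1

The case $B=0$ is trivial, so assume $B>0$.

**Conditional bound.** Fix the support set. If $\langle\hat w,w\rangle>0$, put $v=\hat w/\|\hat w\|$. The variable $M/\|\hat w\|$ has mean $\langle v,w\rangle$ and second moment $1+\langle v,c\rangle^2$. By Cantelli's inequality, the conditional error is at most $1-\theta$, where
$$
\theta:=\frac{\langle v,w\rangle^2}{1+\langle v,c\rangle^2}=\langle v,w\rangle^2-\theta\langle v,c\rangle^2\le B.
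$$
The vectors $w$ and $-d$ have the same component orthogonal to $v$, so $B-\langle v,w\rangle^2=\|d\|^2-\langle v,d\rangle^2$. The conditional error is therefore at most
$$
1-B+\|d\|^2+R,\qquad R:=\theta\langle v,c\rangle^2-\langle v,d\rangle^2.
$$
If $\langle\hat w,w\rangle\le0$, then $\|d\|^2\ge B$, and the same bound holds with $R:=0$.

We have $\mathbb E\|d\|^2=\mathbb E\|c\|^2=(r-B)/n$ and $R\le B\|c\|^2$. It remains to prove $\mathbb ER\le6B/n$.

**A pointwise bound on $R$.** Suppose $R>0$, and let $t_s=\langle v,x_s\rangle$. Since $R=\theta(t_+-t_-)^2-(t_++t_-)^2$, some $t_s$ is negative. Fix this $s$.

Let $f,g$ be the projections of $x_s,x_{-s}$ onto $u^\perp$. Write $\bar z=z/\|z\|$, with $\bar0=0$, and put $e=\overline{f+g}$. Then $v=u\cos\phi+e\sin\phi$ for some $\phi\in[0,\pi/2)$, and
$$
1-\theta\ge(1-B)\cos^2\phi+\sin^2\phi.
$$
Also $|t_s|\le|\langle u,x_s\rangle|\cos\phi+(\langle e,f\rangle)_-\sin\phi$. Cauchy–Schwarz gives
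$$
t_s^2\le(1-\theta)\Big[\frac{\langle u,x_s\rangle^2}{1-B}+(\langle e,f\rangle)_-^2\Big].
$$
When $B=1$, we have $\langle u,x_s\rangle=0$ almost surely and omit the fraction, here and below. In particular $\theta<1$, and
$$
R\le\sup_{z\in\mathbb R}\{\theta(z-2t_s)^2-z^2\}=\frac{4\theta t_s^2}{1-\theta}.
$$
If $\langle e,f\rangle<0$, then $\|f\|^2<-\langle f,g\rangle$, so $\|f\|<\|g\|$. Monotonicity of the gradient of the norm gives $\langle e,f\rangle\ge\langle\bar g,f\rangle$. Hence, in all cases, $(\langle e,f\rangle)_-^2\le J:=\langle f,g\rangle\langle\bar f,\bar g\rangle$. The quantity $J$ is nonnegative and symmetric in $f,g$. Thus, for every support set,
$$
R\le4B\Big[\frac{\langle u,x_+\rangle^2+\langle u,x_-\rangle^2}{1-B}+J\Big].
$$

**Taking expectations.** The fraction has mean $1/n$. To bound $\mathbb EJ$, take $f,g$ to be the projections of $x_+,x_-$. Their covariances sum to $I/n$ on $u^\perp$, so they have a common eigenbasis, with eigenvalues satisfying $\sigma_i^2+\sigma_i'^2=1/n$. Write
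$$
\mathbb E[f_i\bar f_j]=\sigma_iG_{ij},\qquad \mathbb E[g_i\bar g_j]=\sigma_i'G'_{ij},
$$
using zero rows for zero eigenvalues. Bessel's inequality gives $\sum_iG_{ij}^2\le\mathbb E\bar f_j^2$. Hence $\|G\|_{\mathrm F}\le1$, and likewise $\|G'\|_{\mathrm F}\le1$. By independence,
$$
\mathbb EJ=\sum_{i,j}\sigma_i\sigma_i'G_{ij}G'_{ij}\le\max_i\sigma_i\sigma_i'\le\frac1{2n}.
$$
Therefore $\mathbb ER\le6B/n$. ∎

**Remark A.1.** Let $2\le r=o(m)$ and $Z=Y(1,\xi)$, with $\xi$ independent of $Y$. With probability $\rho=(r-1)/(n+1)^2$, let $\xi$ be uniform on $\{\pm(n+1)e_j:j\le r-1\}$, and otherwise let $\xi=0$. This law is centered and whitened, with $B=1$. If exactly one support point has $\xi\ne0$, then (3) is negative for every test point of the same class with $\xi=0$. The error is thus at least $\frac12n\rho(1-\rho)^n=(1-o(1))(r-1)/(4m)$.

### A.3 Proof of Theorem 3.2

We assume only (2), so $r\ge1$ and $B\le1$. Constants $C$ depend only on $p$ and $\Lambda$. Write $H=H_{p,m}$ and $b=b_m$. By (3), $M=a+L-YQ$, where
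$$
a:=\langle w,W\rangle-Yb,\qquad L:=\sum_s\langle x_s,W-sYw\rangle,\qquad Q:=\|x_+\|^2-\|x_-\|^2-b.
$$
Here $a=\mathbb E[M\mid Z,Y]$. Since $\mathbb E[\langle w,W\rangle\mid Y]=B=\mathbb E\langle w,W\rangle^2$,
$$
\mathbb E(1-a)^2=1-B+b^2.\tag{7}
$$
We will pay only for large fluctuations of the margin, measured by
$$
\tau:=\mathbb E\big(|M-a|-\tfrac1{16}\big)_+.
$$

**Lemma A.2 (Large fluctuations).** *If $H\le1$, then*
$$
(r/m)^p\le2^pH,\qquad \tau\le CH,\qquad \mathbb E|Q|\le C\big(\sqrt r/m+\sqrt{rH/m}+H\big).
$$

*Proof.* Splitting at $\|Z\|^2=m$ and using Jensen's inequality gives $r/m\le H+H^{1/p}\le2H^{1/p}$. In particular, $m^{-p}\le CH$.

Split each $W_{s,i}$ according to whether $\|W_{s,i}\|^2\le m$, and center both parts. This gives $x_s=x_s^{\le}+x_s^{>}$, where the independent summands of $x_s^\le$ have norm at most $m^{-1/2}$, and
$$
\operatorname{Cov}(x_s^\le)\preceq\Lambda I/n,\qquad \mathbb E\|x_s^\le\|^2\le r/n,\qquad \mathbb E\|x_s^>\|^2\le H/2.
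$$
By (4), for every fixed $z$,
$$
\mathbb E|\langle x_s^\le,z\rangle|^{2p}\le C(\|z\|^2/m)^p,\qquad
\mathbb E\|x_s^\le\|^{2p}\le C\big[(r/m)^p+r/m^p\big]\le CH.
$$

Let $W^\le=W\mathbf 1\{\|W\|^2\le m\}$. Write $L=L_1+L_2$, with
$$
L_1=\sum_s\langle x_s^\le,W^\le-sYw\rangle,\qquad
L_2=\sum_s\big[\langle x_s^\le,W-W^\le\rangle+\langle x_s^>,W-sYw\rangle\big].
$$
Then $\mathbb E|L_1|^{2p}\le C(H+m^{-p})\le CH$. Also $\mathbb EL_2^2\le CH$, because $\mathbb E\|W-W^\le\|^2\le mH$ and the second-moment matrix of $W-sYw$ is at most $(\Lambda+1)I$.

Similarly, $|Q|\le Q_1+Q_2$, with $Q_1=|b|+2\sum_s\|x_s^\le\|^2$ and $Q_2=2\sum_s\|x_s^>\|^2$. These satisfy $\mathbb EQ_1^p\le CH$ and $\mathbb EQ_2\le2H$.

For $k\ge1$ we have $(|z|-\frac1{64})_+\le64^{k-1}|z|^k$. Apply this to $L_1,L_2,Q_1,Q_2$ with $k=2p,2,p,1$ respectively, and sum. This gives $\tau\le CH$.

Finally, (5) gives $\operatorname{Var}(\|x_s^\le\|^2)\le Cr/m^2$, and Cauchy–Schwarz gives
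$$
\mathbb E\big|\|x_s\|^2-\|x_s^\le\|^2\big|\le\sqrt{rH/m}+H/2.
$$
Since $Q=\sum_ss(\|x_s\|^2-\mathbb E\|x_s\|^2)$, the last claim follows. ∎

Let $A:=\{a\le1/8\}$. This is a fixed set of feature–label pairs, so it can also be evaluated on support points. Define
$$
N:=\mathbb E[(M)_-;A],\qquad \pi:=\mathbb P(A,\,M>0),\qquad D:=\mathbb E(a-\mathbf 1_{A^c})^2,
$$
and set $\Gamma:=2N+\pi/2+D\ge0$.

**Lemma A.3 (Error bound with a remainder).**
$$
\mathrm{err}^{\mathrm{NCC}}_m(F)\le1-B+b^2+18\tau-\Gamma,\qquad \mathbb E[|M-a|;A]\le\Gamma+2\tau.
$$

*Proof.* Outside $A$, an error requires $|M-a|>1/8$. Hence the error is at most $\mathbb P(A)-\pi+16\tau$. On $A$,
$$
(M)_+\le\tfrac14\mathbf 1\{M>0\}+\big(|M-a|-\tfrac18\big)_+,
$$
so $\mathbb E[(M)_+;A]\le\pi/4+\tau$. Expanding (7) on $A$ and on $A^c$, and using $\mathbb E[a;A]=\mathbb E[M;A]$, gives
$$
\mathbb P(A)=1-B+b^2+2\mathbb E[M;A]-D\le1-B+b^2+\tfrac\pi2+2\tau-2N-D.
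$$
This proves the first claim. For the second, conditional Jensen gives
$$
\mathbb E[|M-a|;A]\le2\mathbb E[|M|;A]\le2N+\tfrac\pi2+2\tau.\qquad∎
$$

The next lemma shows that the remainder cannot be small.

**Lemma A.4 (Boundary fluctuations).** *Consider any sequence of models satisfying (2), with $m\to\infty$, with $B$ in a compact subset of $(0,1)$, and with $H+\Gamma=O(\delta)$. Then $2N\ge(1-o(1))\gamma$.*

*Proof.* Lemma A.2 gives $r/m\to0$, $b\to0$, $\tau=O(\delta)$ and $\mathbb E|Q|=o(\sqrt\delta)$. Together with Lemma A.3, this yields
$$
\mathbb E[|L|;A]=o(\sqrt\delta).\tag{8}
$$
Put $q_s=\mathbb P(A\mid Y=s)$ and $h_s=\mathbb E[(W-w)\mathbf 1_A\mid Y=s]$. Since $\Sigma_s\preceq2\Lambda I$, we have $\|h_s\|\le C$. Since $D\to0$ and $b\to0$, the difference $\langle w,W\rangle-\mathbf 1_{A^c}$ tends to zero in $L^2$. Therefore
$$
q_s=1-B+o(1),\qquad\langle h_s,w\rangle=-B(1-B)+o(1).\tag{9}
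$$

**A perturbed support set.** Fix $\theta\in(0,1)$ and let $t=\theta\delta/\sqrt{B(1-B)}$. Given the test point, replace each support point independently with probability $t$. A replacement in class $s$ is a fresh draw from that class, reweighted by the density
$$
g_s=1+sY(\mathbf 1_A-q_s)\in[0,2].
$$
Here $Y$ is the test label, and $\mathbf 1_A$ is evaluated at the new point. Primes denote quantities computed from the perturbed support, with $w$, $b$, $a$ and $A$ unchanged.

**The perturbed margin is rarely positive on $A$.** Given the test point, the likelihood ratio of the perturbed support with respect to the original is a product of $n$ independent factors $1+t(g_s-1)$. Under the perturbed law, its logarithm has variance $O(nt^2)=O(\log m)$ and mean
$$
\frac{mt^2}{2}\sum_sq_s(1-q_s)+O(nt^3)=\Big(\frac{\theta^2}2+o(1)\Big)\log m.
$$
By Chebyshev's inequality, the ratio exceeds $m^{\theta/2}$ with probability $o(1)$. As $\pi=O(\delta)$,
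$$
\mathbb P(A,\,M'>0)\le m^{\theta/2}\pi+o(1)=o(1).\tag{10}
$$

**The mean shift.** We have $\mathbb E[x_s'\mid Z,Y]=tsYh_s/2$. Hence $\mathbb E[L'-L\mid Z,Y]=t\ell$, where
$$
\ell:=\tfrac12\langle h_+-h_-,Z\rangle-\tfrac12\langle h_++h_-,w\rangle,\qquad\mathbb E\ell^2\le C.
$$
Using $\mathbb E[Z;A]=\frac12(h_+-h_-)+\frac12(q_+-q_-)w$ and (9),
$$
\mathbb E[\ell;A]=\tfrac14\|h_+-h_-\|^2+B(1-B)^2+o(1).\tag{11}
$$

**The linear part follows its mean.** Condition on the test point. Write $L=\sum_{j=1}^n\zeta_j$, with one independent centered term per support point. Then
$$
L'-L=\sum_jI_j\tilde\zeta_j-\sum_jI_j\zeta_j,
$$
where $I_j$ is the replacement indicator and $\tilde\zeta_j$ comes from the fresh draw.

For large $m$ we have $2t\le1$. The family $(I_j\tilde\zeta_j)_j$ then has the same law as $(I_j^*\zeta_j)_j$, where, given the original support, the $I_j^*$ are independent Bernoulli variables with parameters $tg_s\le2t$, evaluated at the respective support points.

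Apply the first inequality in (6) to each sum, then Jensen's inequality over the indicators, and then the second inequality in (6). Conditionally on the test point, this gives
$$
\mathbb E|L'-L-t\ell|\le C\sqrt t\;\mathbb E\Big(\sum_j\zeta_j^2\Big)^{1/2}\le C\sqrt t\;\mathbb E|L|.
$$
Integrating over $A$ and using (8), we obtain $\mathbb E[|L'-L-t\ell|;A]=o(\delta)$.

**The quadratic part barely moves.** Write $x_s=x_s^0+y_s$ and $x_s'=x_s^0+y_s'$, where $x_s^0$ collects the terms that were not replaced. Since $g_s\le2$ and $\|h_s\|\le C$,
$$
\mathbb E\|y_s\|^2+\mathbb E\|y_s'\|^2\le C(t^2+tr/m)=o(\delta).
$$
Given the test point and the indicators, $x_s^0$ is centered, is independent of $(y_s,y_s')$, and has covariance at most $\Lambda I/n$. Thus $\mathbb E\langle x_s^0,y_s'-y_s\rangle^2=o(\delta/n)=o(\delta^2)$. Expanding the squared norms gives $\mathbb E|Q'-Q|=o(\delta)$. Combined with the preceding step,
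$$
\mathbb E[|M'-M-t\ell|;A]=o(\delta).\tag{12}
$$

**Conclusion.** On $\{M'\le0\}$ we have $(M)_-\ge M'-M$. By (10)–(12) and Cauchy–Schwarz,
$$
N\ge t\,\mathbb E[\ell;A\cap\{M'\le0\}]-o(\delta)\ge tB(1-B)^2-o(\delta)=\theta\gamma/2-o(\delta).
$$
Since $\theta<1$ was arbitrary, the lemma follows. ∎

**Completing the proof of Theorem 3.2.** If $H>1$, the theorem is trivial for $C_p\ge2$, because $\gamma\le1$. If $H\le1$, Lemmas A.2 and A.3 give a constant $C_p\ge2$ such that
$$
\mathrm{err}^{\mathrm{NCC}}_m(F)\le1-B+b^2+C_pH-(H+\Gamma).
$$
Set $\varepsilon_1=0$. For $m\ge2$, let $\varepsilon_m$ be the supremum of $(\gamma-H-\Gamma)_+/\sqrt{(\log m)/m}$ over all models, in all dimensions, that satisfy (2) and $H\le1$. Since $H+\Gamma\ge0$, the stated bound holds with this sequence.

Suppose $\varepsilon_m\not\to0$. Then some sequence of models with $m\to\infty$ has $\gamma-H-\Gamma\ge\epsilon\delta$ for a fixed $\epsilon>0$. Along it, $B$ stays away from $0$ and $1$, and $H+\Gamma=O(\delta)$. Lemma A.4 gives $\Gamma\ge\gamma-o(\delta)$, a contradiction. ∎

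### A.4 Proof of Theorem 4.1

The upper bounds follow from Thm. 3.2, because $b_m^2\le(r/n)^2$ and $H_{p,m}\le(\kappa r/m)^p$.

For the lower bounds we construct a finitely supported law of $(Z,Y)$ and then realize it as an SSL optimum. Throughout, $m$ is large, and the estimates are uniform for $B$ in compact subsets of $(0,1)$.

**The task coordinate.** Fix $\theta>1$ and set
$$
\beta=\frac{r-1}n,\qquad\nu=\theta^2\sqrt{B(1-B)}\,\delta,\qquad\sigma^2=B(1-B)+\beta^2,
$$
$$
\alpha=B+\frac{\sigma^2}{B+\nu},\qquad q=\frac{\sigma^2}{\sigma^2+(B+\nu)^2},\qquad q_s=q+\frac{s\beta}{\alpha+\nu}.
$$
Then $\alpha\to1$. Expanding $1-q=(B+\nu)^2/(B+\beta^2+2B\nu+\nu^2)$ gives
$$
q=1-B+\beta^2-\theta^2\gamma+o(\delta+\beta^2).\tag{13}
$$
Given $Y=s$, let $U=-\nu$ with probability $q_s$, and $U=\alpha$ otherwise. Then $\mathbb E[U\mid Y]=B-Y\beta$ and $\mathbb EU^2=B+\beta^2$. So $V:=U+Y\beta$ satisfies $\mathbb E[V\mid Y]=B=\mathbb EV^2$.

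**The other coordinates.** Choose an integer $0\le k\le r-1$. Define $\xi\in\mathbb R^{r-1}$ to be zero unless $Y=+1$ and $U=\alpha$. Split that event into two types, with probabilities taken conditionally on $Y=+1$.

- *Sparse*, with probability $k/n$. Here $\xi$ is uniform on $\{\pm\sqrt{2n}\,e_j:j\le k\}$.
- *Dense*, with probability $\chi:=1-q_+-k/n=B+o(1)$. Here the first $k$ coordinates of $\xi$ vanish, and the others are independent and uniform on $\{\pm\sqrt{2/\chi}\}$.

Then $\mathbb E[\xi\mid U,Y]=0$ and $\mathbb E\xi\xi^\top=I_{r-1}$. Hence $Z:=Y(V/\sqrt B,\xi)$ is centered and whitened, with $w=(\sqrt B,0)$.

Non-sparse points satisfy $\|Z\|^2\le(2+o(1))r/B$. For $p>2$ we take $k=0$, so that $\|Z\|^2\le\kappa r$. For $p\le2$ we take $k=\min\{r-1,\lfloor n(r/n)^p\rfloor\}$. Sparse points have total mass $k/(2n)$ and squared norm $(2+o(1))n$, so in this case
$$
\mathbb E\|Z\|^{2p}\le\big(1+\tfrac12B^p+o(1)\big)(2r/B)^p\le(\kappa r)^p,\qquad \frac kn\ge\Big(\frac rn\Big)^p-\frac1n.
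$$

**A typical support set.** Let $v_s=\frac1n\sum_i(V_{s,i}-B)$ and $\hat\xi=\frac1n\sum_i\xi_{+,i}$. The margin is
$$
M=\Big(1+\frac{v_++v_-}B\Big)\big(V-Y(v_+-v_-)\big)+\langle\hat\xi,\xi\rangle-Y\|\hat\xi\|^2.\tag{14}
$$
Each of $v_+\pm v_-$ has variance $B(1-B)/n$ and independent centered summands of size $O(1/n)$. By Bernstein's inequality, both have absolute value at most $\nu/\theta$, except with probability at most $m^{-\theta^2/2+o(1)}=o(\delta)$.

Put $\omega=n^{-1/2}(\log m)^{1/4}=o(\delta)$. The contribution of the first $k$ coordinates to $\|\hat\xi\|^2$ has mean $k/n$ and, by (5), variance at most $4k/n^2$. It is within $\omega$ of its mean except with probability $O(k/(n\sqrt{\log m}))$.

Let $K$ be the number of dense support points. By Hoeffding's inequality, $K=m\chi(1+O(\delta))$ except with probability $o(\delta)$. Given $K$, the remaining coordinates contribute $2(\chi n^2)^{-1}\sum_jR_j^2$, where the $R_j$ are independent sums of $K$ random signs. This contribution has conditional mean $(\beta-k/n)K/(m\chi)$. By (4), its conditional fourth central moment is $O((r-1)^2m^4/n^8)=O(\beta^2/n^2)$. It is therefore within $\omega$ of its conditional mean except with probability $O(\beta^2/\log m)$.

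In total, outside an event of probability $o(\delta+\beta^2+k/n)$,
$$
|v_+\pm v_-|\le\nu/\theta,\qquad\|\hat\xi\|^2=\beta+o(\delta).\tag{15}
$$

**Counting errors.** Assume (15). A test point with $U=-\nu$ has $\xi=0$ and $V=-\nu+Y\beta=o(1)$. By (14), its margin is at most $-\nu+\nu/\theta+o(\delta)<0$. Such points have mass $q$.

Now take a sparse test point. With probability $\frac m{2n}(1-\frac1n)^{m-1}\to e^{-1/2}/4$, exactly one support point uses its coordinate, and does so with the opposite sign. Then $\langle\hat\xi,\xi\rangle=-2$, and under (15) the margin is at most $-1+o(1)$.

Sparse test points have mass $k/(2n)$, and $e^{-1/2}/8>1/14$. Subtracting the probability that (15) fails and using (13),
$$
\mathrm{err}^{\mathrm{NCC}}_m\ge1-B+\beta^2+\frac k{14n}-\theta^2\gamma-o(\delta+\beta^2).
$$
We have $\beta^2=(r/n)^2-o(\delta)$ and $1/n=o(\delta)$. Since $\theta>1$ was arbitrary, both lower bounds follow.

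**Realization as an SSL optimum.** Let $Tf(x)=\mathbb E[f(X^{(2)})\mid X^{(1)}=x]$. We use the following spectral characterization (Luthra et al., 2026b, Sec. 4.2). Suppose $T$, restricted to mean-zero functions, has an orthonormal eigenbasis with eigenvalues $\lambda_1\ge\lambda_2\ge\dots\ge0$ and $\lambda_r>\lambda_{r+1}$. Then the optima of the whitened two-view objective are exactly the orthonormal bases of the top-$r$ eigenspace.

Put $\lambda=1-m^{-3}$, and run the construction above with $B/\lambda^2$ in place of $B$. Let $P$ be the resulting law on pairs $x=(z,y)$. Take $C=X^{(0)}\sim P$, labeled by its second coordinate, and let $F(x)=z$. Draw views from the kernel
$$
\mathsf K(x,x')=(1-\rho)\mathbf 1\{x'=x\}+\rho P(x')\big(1+\epsilon\langle z,z'\rangle\big),
$$
where $\epsilon=1/(2\max\|z\|^2)\le1/2$ and $\rho=(1-\lambda)/(1-\epsilon)\le2m^{-3}$.

This is a Markov kernel that is reversible with respect to $P$. A single view therefore has law $P$, so whitening and the moment bounds are preserved, and $T=\mathsf K^2$. On mean-zero functions, $\mathsf K$ has eigenvalue $1-\rho+\rho\epsilon=\lambda$ on the span of the coordinates of $F$, and eigenvalue $1-\rho\in(0,\lambda)$ on its orthogonal complement. Thus $F$ is the optimum, unique up to an orthogonal map.

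Finally, $\mathbb E[YF(X)]=\lambda\,\mathbb E[YF(X^{(0)})]$, so $B(F)=B$. The $n+1$ support and test views all equal their instances except with probability at most $(n+1)\rho=o(\delta)$. The lower bounds are therefore unchanged. ∎
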